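\documentclass[runningheads,a4paper]{llncs}

\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\inner}[2]{\left\langle #1, #2 \right\rangle}
\newcommand{\Reg}{\mathrm{Regret}}

\begin{document}

\title{Exploration Suffices for Bandit Market Makers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Della Penna and Reid that a market maker choosing its overround with the CAB algorithm has regret $O(T^{2/3}\log^{1/3}T)$ against smooth trades. The proof needs neither a bandit regret bound nor an analysis of exponential weights. It rests on two facts: revenue at base prices telescopes, and CAB plays each point of its grid with a guaranteed probability. The bound holds even against the best overround of each round. The same argument shows that uniformly random overrounds achieve regret $O(\sqrt T)$.
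\end{abstract}

\section{Introduction}

We give an elementary proof of the main theorem of Della Penna and Reid \cite[Theorem~3]{DR}. Their market maker multiplies a base cost function by an \emph{overround}, which it selects in each round with Kleinberg's bandit algorithm CAB \cite{Kle}. The theorem says that its total reward falls short of that of the best fixed overround by $O(T^{2/3}\log^{1/3}T)$.

The original proof shows that rewards are Lipschitz and then invokes Kleinberg's theorem, which in turn invokes the regret bound for Exp3 \cite{ACFS}. Most of the work lies in that last bound, which requires importance-weighted estimates, an exponential potential and a second-moment calculation. We replace this chain with two observations.
\begin{enumerate}
\item The revenue actually collected, measured at base prices, is a telescoping sum of nonnegative terms. It is bounded because the set of positions is bounded.
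\item An overround that is played with probability at least $\varepsilon$ can offer at most $1/\varepsilon$ times the revenue that the market maker expects to collect.
\end{enumerate}
Hence a market maker that gives probability at least $\varepsilon$ to each of $K$ evenly spaced overrounds has regret $O(1/\varepsilon+T/K)$. Inserting the parameters of CAB gives the theorem, for the same algorithm and under the same hypotheses.

\subsection{Examples}

Two situations show the role of exploration. Take two outcomes, positions in $[0,1]^2$ starting at $0$, base cost $q_1+q_2$, and overrounds $a\in[1,2]$. Selling $x$ units of each contract earns $(2a-1)x$.

Suppose first that the market maker is deterministic. The adversary can predict its choice $a^t$ and demand $|a-a^t|$ units of each contract at overround $a$. Nothing is ever sold, yet the overrounds $1$ and $2$ together would have earned at least $1$ in every round. The regret is at least $T/2$. So a bounded set of positions does not by itself give sublinear regret.

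Suppose instead that the market maker randomises over a grid of spacing $1/K$. Demand at grid points is now sometimes met, and this uses up the bounded room for trade. Smooth demand that vanishes on the grid can stay hidden forever, but it is worth only $O(1/K)$ per round. These two effects give the two terms of our bound.

\section{Related Literature}

Cost function market makers go back to Hanson \cite{Han}. That their payments telescope is the familiar path independence property; see \cite{ACV}. The model, the reward function and the theorem studied here are from \cite{DR}. Regret bounds for other models of market making appear in \cite{AK,CCCFP,MR}. In particular, Cesa-Bianchi et al.\ \cite{CCCFP} obtain regret $O(T^{2/3})$ for posted bids and asks by running discretised bandit algorithms.

The shortest earlier route to the theorem that we know is Kleinberg's \cite{Kle}: round to a grid, apply the regret bound for Exp3, and sum over phases of doubling length. Tyagi and G\"artner \cite{TG} give a compact account of it. One can replace Exp3 by the algorithm of Audibert and Bubeck \cite{AB} to remove the logarithm, or replace the fixed grid by smoothing \cite{KLSZ} or by adaptive discretisation \cite{PS}. Each of these routes analyses a learning rule. We keep Kleinberg's rounding and his sum over phases, and dispense with that analysis.

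The closest precedent for our argument is the apple tasting analysis of Helmbold, Littlestone and Long \cite{HLL}. There, a learner can discover at most $M$ errors of a certain kind, so sampling with probability $\varepsilon$ leaves about $M/\varepsilon$ of them undiscovered. We apply the same reasoning with bounded revenue in place of the mistake bound. We are not aware of an earlier use of it in this market model.

\section{Framework}

We work in the model of \cite[Sections 3 and 4.4]{DR}. There are $n$ outcomes and $T\ge2$ rounds. The market maker's position is a vector $q$ in a fixed closed, bounded set $Q\subset\RR^n_+$, where $q_i$ is the amount owed if outcome $i$ occurs. Norms are Euclidean and logarithms are natural.

\subsection{Cost functions}

Under a cost function $C$, a bundle $s\in\RR^n_+$ bought at position $q$ costs $C(q+s)-C(q)$. The worst-case value of the position is $C(q)-m(q)$, where $m(q):=\max_i q_i$.

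\subsubsection{Assumptions and properties}

Fix a base cost function $C_0:Q\to\RR_+$. Of the conditions imposed in \cite{DR}, we need that $C_0$ is convex and differentiable, that it is monotone ($q\ge q'$ implies $C_0(q)\ge C_0(q')$), and that its prices satisfy $\nabla C_0(q)\in[0,P]^n$. Since $Q$ is compact, we may set
\[
 B:=\max_{q\in Q}C_0(q),\qquad D:=\max_{q\in Q}m(q).
\]
As in \cite{DR}, convexity and the Cauchy--Schwarz inequality give, for all $q,q'\in Q$,
\begin{equation}\label{eq:lip}
 C_0(q)-C_0(q')\le\inner{\nabla C_0(q)}{q-q'}\le P\sqrt n\,\|q-q'\|.
\end{equation}

\subsubsection{Overround cost functions and their distance}

For a fixed $A>1$, the market maker chooses among the functions $aC_0$ with $a\in[1,A]$. In the metric $d_\infty(C,C'):=\sup_{q\in Q}|C(q)-C'(q)|$ we have $d_\infty(aC_0,a'C_0)=B|a-a'|$.

\section{Bandit Market Making}

We first state the game and the algorithm. We then bound regret in terms of revenue, bound revenue by exploration, and deduce the theorem.

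\subsection{Market Making as a Bandit Problem}

Round $t$ starts at a position $q^t\in Q$. Knowing the past, the adversary fixes for each $a\in[1,A]$ the bundle $s^t(a)\in\RR^n_+$ that would be bought at that overround, with $q^t+s^t(a)\in Q$. The trades are \emph{$d_\infty$-smooth}: for some constant $S$,
\begin{equation}\label{eq:smooth}
 \|s^t(a)-s^t(a')\|\le S\,d_\infty(aC_0,a'C_0)=SB|a-a'|.
\end{equation}
The market maker then draws $a^t$ using fresh randomness, and the position becomes $q^{t+1}=q^t+s^t(a^t)$. We write $\EE_t$ for expectation conditional on everything before this draw, including the function $s^t$.

The reward for overround $a$ is the change in worst-case value under $aC_0$, namely
\begin{equation}\label{eq:reward}
 r^t(a)=a\,g^t(a)-\bigl[m(q^t+s^t(a))-m(q^t)\bigr],
\end{equation}
where
\[
 g^t(a):=C_0(q^t+s^t(a))-C_0(q^t)
\]
is the \emph{base revenue}. Since $s^t(a)\ge0$, monotonicity puts $g^t(a)$ in $[0,B]$ and the bracket in \eqref{eq:reward} in $[0,D]$. Thus rewards lie in $[-D,AB]$.

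The regret is the shortfall against the best fixed overround.\footnote{The displayed definition in \cite{DR} has the two terms in the opposite order. The discussion of the theorem there, and its use of \cite{Kle}, show that the shortfall is meant.} We will bound the larger shortfall against the best overround of each round:
\[
 \Reg_T:=\max_a\sum_{t=1}^T\bigl(r^t(a)-r^t(a^t)\bigr)
 \;\le\;\sum_{t=1}^T\max_a\bigl(r^t(a)-r^t(a^t)\bigr)=:\Reg^*_T.
\]
Maxima over $a$ are always over $[1,A]$.

\subsection{The CAB Algorithm}

Let $G_K:=\{1+(A-1)k/K: k=1,\dots,K\}$. After an arbitrary first round, CAB \cite{Kle} works in phases. For $N=2,4,8,\dots$, phase $N$ consists of the rounds $t\le T$ with $N\le t<2N$. In this phase CAB runs a new copy of Exp3 \cite{ACFS} on $G_K$, with the standard parameters
\begin{equation}\label{eq:par}
 K=\bigl\lceil (N/\log N)^{1/3}\bigr\rceil,\qquad
 \gamma=\min\Bigl\{1,\sqrt{\tfrac{K\log K}{(e-1)N}}\Bigr\}.
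\end{equation}
Exp3 starts with weights $w_x=1$ and plays $x\in G_K$ with probability
\[
 p_x=(1-\gamma)\frac{w_x}{\sum_y w_y}+\frac{\gamma}{K}.
\]
It then multiplies the weight of the played point by $\exp(\gamma\rho/(Kp_x))$, where $\rho$ is the reward rescaled to $[0,1]$. The only property of Exp3 we use is $p_x\ge\gamma/K$.

\subsection{Reward Function}

The first lemma collects what we need to know about the market.

\begin{lemma}\label{lem:rev}
Let $L:=P\sqrt n\,SB$. Every play of the game has the following properties.
\begin{itemize}
\item[G1] \textbf{Bounded revenue}: $\sum_{t=1}^T g^t(a^t)\le B$.
\item[G2] \textbf{Smooth revenue}: $|g^t(a)-g^t(a')|\le L|a-a'|$ for all $t,a,a'$.
\item[G3] \textbf{Revenue bounds regret}: $\Reg^*_T\le D+A\sum_{t=1}^T\max_a g^t(a)$.
\end{itemize}
\end{lemma}

\begin{proof}
The sum in G1 telescopes to $C_0(q^{T+1})-C_0(q^1)\le B$. G2 follows from \eqref{eq:lip} and \eqref{eq:smooth}. For G3, both $g^t(a)$ and the bracket in \eqref{eq:reward} are nonnegative, so
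\[
 r^t(a)-r^t(a^t)\le A\,g^t(a)+m(q^{t+1})-m(q^t).
\]
Maximise over $a$, sum over $t$, and use $m(q^{T+1})-m(q^1)\le D$. \qed
\end{proof}

The second lemma says that a market maker who explores cannot be offered much revenue without collecting some of it.

\begin{lemma}\label{lem:explore}
Let $I\subseteq\{1,\dots,T\}$ be a fixed set of rounds. Suppose that in each of them every point of $G_K$ is played with conditional probability at least $\varepsilon>0$. Then
\[
 \EE\sum_{t\in I}\max_a g^t(a)\le\frac{B}{\varepsilon}+\frac{L(A-1)\,|I|}{K}.
\]
\end{lemma}

\begin{proof}
Let $t\in I$. Since $g^t\ge0$, every $x\in G_K$ satisfies $\varepsilon\,g^t(x)\le\EE_t[g^t(a^t)]$. Every $a\in[1,A]$ is within $(A-1)/K$ of some $x\in G_K$, so G2 gives
\[
 \max_a g^t(a)\le\frac{\EE_t[g^t(a^t)]}{\varepsilon}+\frac{L(A-1)}{K}.
\]
Take expectations and sum over $t\in I$. By G1 and $g^t\ge 0$, we have $\sum_{t\in I}g^t(a^t)\le B$, and the claim follows. \qed
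\end{proof}

\subsection{The continuous case}

It remains to insert the parameters of CAB.

\begin{theorem}\label{thm:main}
Let $A>1$ and let $C_0$ be a base cost function. Against any adaptive adversary with $d_\infty$-smooth trades, the market maker that runs CAB on $\{aC_0:a\in[1,A]\}$ satisfies
\[
 \EE[\Reg_T]\le\EE[\Reg^*_T]=O(T^{2/3}\log^{1/3}T).
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:explore} applies to phase $N$ with $|I|\le N$ and $\varepsilon=\gamma/K$. By \eqref{eq:par} we have $2\le K=O(N^{1/3})$, and
\[
 \frac1\varepsilon=\max\Bigl\{K,\sqrt{\tfrac{(e-1)NK}{\log K}}\Bigr\}=O(N^{2/3}),
 \qquad
 \frac NK\le N^{2/3}\log^{1/3}N.
\]
The sum of $N^{2/3}$ over the powers of two $N\le T$ is at most $3T^{2/3}$. In the first round, $\max_a g^1(a)\le B$. So G3 gives, for an absolute constant $c$,
\[
 \EE[\Reg^*_T]\le D+cA\,T^{2/3}\bigl(B+L(A-1)\log^{1/3}T\bigr),
\]
which is the required bound. \qed
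\end{proof}

This proves \cite[Theorem~3]{DR}, with a stronger benchmark. The constants are of the same kind as before: $AB$ and $AL$ already occur in \cite{DR}, in the bounds on the range and the Lipschitz constant of the rewards.

The weights played no part in the proof, and discarding them improves the bound.

\begin{corollary}\label{cor:uniform}
Under the same hypotheses, drawing each $a^t$ uniformly from $G_K$ with $K=\lceil\sqrt T\rceil$ gives
\[
 \EE[\Reg^*_T]\le D+AB\lceil\sqrt T\rceil+AL(A-1)\sqrt T=O(\sqrt T).
\]
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:explore} to all $T$ rounds with $\varepsilon=1/K$, and use G3. \qed
\end{proof}

This does not conflict with the $\Omega(T^{2/3})$ lower bound for general Lipschitz bandits \cite{Kle}, where the adversary is under no constraint like G1.

\section{Conclusion and future work}

The regret guarantee for bandit market makers follows from exploration and bounded revenue. Our proof relies on three hypotheses of \cite{DR}: positions stay in a fixed bounded set, trades are purchases, and each round starts where the previous one ended. Corollary~\ref{cor:uniform} shows that under these hypotheses small regret does not require any learning.

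If traders could also sell contracts back, base revenue could be negative and our argument would not apply, whereas the reduction to Lipschitz bandits still would. That extension lies outside the theorem of \cite{DR}, and seems a natural setting in which to measure the value of learning the overround. In the original model, we have not determined whether a market maker that uses its feedback can achieve regret $o(\sqrt T)$ against the best fixed overround.

\end{document}
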